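# For a Generic Target, One Convexity Test Identifies the Brenier Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brenier's theorem singles out one transport map by two requirements: the map is a gradient, and its potential is convex. We prove that on the unit cube the second requirement is almost redundant. For a weakly open and dense set of target measures with continuous positive density, every $C^2$ function whose gradient transports the uniform distribution to the target is convex or concave. Equivalently, the non-elliptic Monge–Ampère equation with the transport boundary condition generically has no classical solution. For $C^{2,1}$ potentials, the same holds for a residual set of $C^{1,\alpha}$ densities if $\alpha<1/2$. We apply this to the Brenier GAN of Drygala, Gottschalk, Kruse, Martin and Mütze, whose convexity guarantee requires a large penalty weight and a growing number of midpoint tests. For generic targets, one test with any positive weight makes the learned potential converge to the Brenier potential in $C^2$, up to constants. Two examples limit further improvement. For the uniform target, $(cd)^{(d-1)/2}$ tests are needed in dimension $d$, and for $C^{1,1}$ potentials uniqueness fails on a dense set of targets.

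**Keywords:** Generative adversarial networks • Brenier potential • convexity penalty • hyperbolic Monge–Ampère equation.

## 1. Introduction

A map-based generative model transforms a simple source distribution into a target distribution. Many maps do this, and a loss that only compares distributions cannot tell them apart. Optimal transport offers a canonical choice: exactly one of these maps is the gradient of a convex function, the Brenier potential [1, 2].

Drygala, Gottschalk, Kruse, Martin and Mütze [3] learn this potential with a generative adversarial network (GAN) [4]. Their source is the uniform distribution $\lambda$ on $Q=[0,1]^d$. Their generator is $\nabla\phi$, where $\phi$ is a neural network with activation $\mathtt{ReCU}(x)=\max\{0,x\}^3$. Such a network is of class $C^{2,1}$ but need not be convex, so they penalize violations of the midpoint inequality at $m$ random pairs of points with a weight $\gamma$. They prove that minimizers are strongly convex when $\gamma$ is large and $m\to\infty$. In their experiments, 10 or 20 samples are used for the penalty.

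In this work we ask how much the penalty really has to exclude. Suppose that $\phi\in C^2(Q)$ reproduces a continuous positive density $p$ exactly. As we shall see, this means

$$
|\det \operatorname{Hess}\phi|\;p(\nabla\phi)=1,\qquad \nabla\phi(Q)=Q. \tag{1}
$$

For smooth $p$ there are two obvious solutions: the Brenier potential $\phi^*$ and its concave mirror image $x\mapsto-\phi^*(\mathbf 1-x)$, where $\mathbf 1=(1,\dots,1)$. We call a solution that is neither convex nor concave a *saddle potential*. Every product density has one, since a single source coordinate can be reversed. Moreover, (1) is one scalar equation for one unknown function, so counting equations gives no reason for saddle potentials to be rare.

Our main result (Theorem 1) is that they are rare. In every dimension $d\ge2$, the targets with a saddle potential form a nowhere dense set in the weak topology. No bound on the potential is assumed. The proof identifies an obstruction: a mixture of narrow modes in general position has no saddle potential if one mode has small enough weight. A second, independent obstruction applies to well-conditioned densities. For $\alpha<1/2$, a Baire-generic $C^{1,\alpha}$ density has no $C^{2,1}$ saddle potential (Theorem 2). These are the regularity classes of targets and networks used in [3].

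For all of these targets, the Brenier GAN is consistent with $m=1$ and any fixed $\gamma>0$, and its minimizers become strongly convex (Theorem 3). This is the smallest possible number of tests, because the mirror image generates the same distribution as $\phi^*$. We also show that both genericity and smoothness are needed. For the uniform target, a saddle potential passes superexponentially many tests in $d$ (Proposition 9). In $C^{1,1}$, the regularity of networks with the activation $\mathtt{ReQU}(x)=\max\{0,x\}^2$, a dense set of targets has infinitely many further potentials (Proposition 10).

The idea behind Theorem 1 is as follows. As the target approaches a finitely supported measure, saddle potentials approach a piecewise affine function. An atom of small weight corresponds to a small cell of this function. A min-max argument locates the cell, and general position then forces the function to be a maximum or a minimum of affine functions nearby. This produces a strict local extremum, which a limit of saddle functions cannot have.

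Several lines of earlier work are related to ours. Convexity can also be imposed through the network architecture [5, 6]. The planar saddle case of (1) occurs in optical design and is solved numerically by Bertens et al. [7], who note that the available theory concerns Cauchy data. See [8] for a recent mixed elliptic-hyperbolic variant. Solvability of hyperbolic Monge–Ampère equations in other settings is studied in [9, 10], and Khuri [11] gives locally unsolvable equations of degenerate and mixed type. We know of no earlier generic nonexistence theorem for (1). A result of similar form holds for the prescribed Jacobian equation: some continuous densities are not Jacobians of bi-Lipschitz maps [12, 13], and these are generic [14].

Some of our tools also have precedents. Loeper [15] rules out smooth optimal maps by letting the target become finitely supported. We use the saddle point theorem of Rabinowitz [16] for Lipschitz functions, in the spirit of Chang [17]. The stability of min-max values under uniform limits is familiar from generating functions in symplectic topology [18]. Testing against a wave packet in a characteristic direction, as we do for Theorem 2, is a classical way to detect a loss of derivatives.

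Section 2 fixes the notation. Section 3 develops the theory of saddle potentials and proves the two rigidity theorems. Section 4 applies them to the Brenier GAN, Section 5 contains the counterexamples, and Section 6 lists open problems.

## 2. Notation and background on Brenier GANs

### 2.1. General notation

Throughout, $d\ge 2$. We write $e_1,\dots,e_d$ for the standard basis and $C^{k,\alpha}(Q)$ for the Hölder spaces, with derivatives continuous up to the boundary. An *open face* is the relative interior of a face of $Q$, and a *facet* is a closed face of dimension $d-1$. For $x\in Q$ put

$$
I(x)=\{i: x_i\in\{0,1\}\},\qquad \dim x=d-|I(x)|.
$$

The outer normals at $x$ are $\nu_i(x)=(2x_i-1)e_i$ for $i\in I(x)$, and the tangent cone is $T_x=\{u:\langle u,\nu_i(x)\rangle\le0 \text{ for all } i\in I(x)\}$.

A continuous function $f$ is a *selection* of continuous functions $g_1,\dots,g_k$ if $f(x)\in\{g_1(x),\dots,g_k(x)\}$ for all $x$. We use two elementary facts.

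**(F1)** Let $f$ be such a selection. If $g_j$ differs from all other $g_l$ at every point of a connected set, then $f=g_j$ holds everywhere or nowhere on that set.

**(F2)** Let $f\in C(Q)$, let the $g_j$ be distinct affine functions, and suppose that $\lambda(f=g_j)\ge w_j$ with $\sum_j w_j=1$. Then equality holds for all $j$, and $f$ is a selection of the $g_j$. Indeed, the sets $\{f=g_j\}$ are closed and overlap in null sets.

### 2.2. Targets and potentials

Let $\mathcal P$ be the space of probability measures on $Q$ with the weak topology. Let $\mathcal D\subset\mathcal P$ consist of the measures with a continuous, strictly positive density on $Q$. For $\alpha\in(0,1)$, let $\mathcal D_\alpha\subset \mathcal D$ consist of those with density in $C^{1,\alpha}(Q)$. We give $\mathcal D_\alpha$ the norm topology, which makes it a Baire space.

A *potential* of $\mu\in\mathcal D$ is a function $\phi\in C^1(Q)$ with $(\nabla\phi)_\#\lambda=\mu$. A convex potential $\phi^*$ is unique up to an additive constant [1, 2]. The involution $\phi\mapsto-\phi(\mathbf 1-\cdot)$ exchanges convex and concave potentials, so the same is true for concave ones. For $\mu\in\mathcal D_\alpha$, the convex potential exists and belongs to $C^{3,\alpha}(Q)$, by Jhaveri [19] for $d=2$ and by Chen, Liu and Wang [20] for $d\ge3$.

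A *saddle potential* is a potential in $C^2(Q)$ that is neither convex nor concave. We denote by $\mathcal S$ the set of all $\mu\in\mathcal D$ that have one, and by $\mathcal S_H$ the set of those that have one with $\|\phi\|_{C^{2,1}(Q)}\le H$.

### 2.3. The Brenier GAN loss

Let $\mu^*$ be the target, and let $Y,Y_i\sim\mu^*$ and $Z,Z_i,U_j,U_j'\sim\lambda$ be independent. For a generator $G$ and a discriminator $D:\mathbb R^d\to[0,1]$, set

$$
L(G,D)=\tfrac12\,\mathbb E\big[\log D(Y)+\log(1-D(G(Z)))\big].
$$

Let $\hat L_n(G,D)$ be the corresponding average over $(Y_i,Z_i)$, $i\le n$. We use the standard bound $L(G,D)\le d_{JS}(\mu^*,G_\#\lambda)-\log2$ from [4], where $d_{JS}$ is the Jensen–Shannon divergence. The penalty of [3], with strong convexity parameter $\kappa\ge0$, is

$$
\hat P^{(\kappa)}_m(\phi)=\frac1m\sum_{j=1}^m\max\Big\{0,\ \phi\Big(\frac{U_j+U_j'}2\Big)-\frac{\phi(U_j)+\phi(U_j')}2+\frac\kappa8\|U_j-U_j'\|^2\Big\}.
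$$

Training minimizes $\sup_D\hat L_n(\nabla\phi,D)+\gamma\hat P_m^{(\kappa)}(\phi)$ over $\phi$.

## 3. Theory of saddle potentials

### 3.1. The structure of smooth potentials

We first show that smoothness alone makes the generator invertible.

**Proposition 1.** *Let $\phi\in C^2(Q)$ be a potential of a measure in $\mathcal D$ with density $p$. Then $\phi$ satisfies (1), and $G=\nabla\phi$ is a homeomorphism of $Q$ that permutes the open faces of each dimension. In particular, $\operatorname{Hess}\phi$ is everywhere positive definite, everywhere negative definite, or everywhere indefinite.*

*Proof.* Write $A=\operatorname{Hess}\phi$. The set $G(Q)$ is the support of the target, so $G(Q)=Q$. Let $y\in Q$, and let $g\ge0$ be continuous with compact support. As $r\downarrow0$,

$$
r^{-d}\int_Q g\Big(\frac{G(z)-y}r\Big)dz=r^{-d}\int_Q g\Big(\frac{z-y}r\Big)p(z)\,dz\longrightarrow p(y)\int_{T_y}g .
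$$

Let $X$ be a finite set of preimages of $y$. Substituting $z=x+ru$ near each $x\in X$ and using Fatou's lemma gives

$$
\sum_{x\in X}\int_{T_x}g(A(x)u)\,du\le p(y)\int_{T_y}g. \tag{2}
$$

For interior $x$ we have $T_x=\mathbb R^d$, so (2) forces $|\det A(x)|\ge1/\max p$. By continuity, this holds on all of $Q$. Hence the signature of $A$ is constant. Since $Q$ is convex, $G$ is also bi-Lipschitz in a relative neighborhood of each point. Finally, $A(x)T_x\subseteq T_{G(x)}$, and comparing the largest subspaces contained in these cones gives $\dim x\le\dim G(x)$.

Call $y$ *simple* if it has exactly one preimage $x$. By compactness and local injectivity, the simple points form a relatively open set. For simple $y$ there is $c>0$ with $\|G(z)-y\|\ge c\|z-x\|$ on $Q$. Dominated convergence then gives equality in (2) for all $g$, which means

$$
A(x)T_x=T_y,\qquad |\det A(x)|\,p(y)=1. \tag{3}
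$$

Conversely, if (3) holds for one preimage of $y$, then (2) leaves no room for another.

We prove by induction on $k$ that all points of dimension $k$ are simple and that $G$ permutes the open $k$-faces. Every vertex has a preimage, and all its preimages are vertices. Counting settles the case $k=0$.

Assume the claim in dimensions below $k$, and let $F$ be an open $k$-face. Then every preimage of a point of $F$ has dimension exactly $k$. The simple points of $F$ form an open subset of $F$, which is nonempty because vertices are simple.

This subset is also closed in $F$. To see this, let $y_n\in F$ be simple with $y_n\to y\in F$. Along a subsequence, their preimages $x_n$ converge to a preimage $x$ of $y$. Since $\dim x_n=\dim x$, we have $T_{x_n}=T_x$ for large $n$. Thus (3) passes to the limit, and $y$ is simple.

So all of $F$ is simple, and $G^{-1}$ is continuous and injective on $\operatorname{cl}F$. The connected set $G^{-1}(F)$ lies in one open $k$-face $F'$. It is open in $F'$ by invariance of domain. It is closed in $F'$ because it equals $F'\cap G^{-1}(\operatorname{cl}F)$. Hence $G^{-1}(F)=F'$. The map $F\mapsto F'$ is injective and therefore a permutation. This completes the induction, and (3) gives (1). ∎

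**Remark 2.** Conversely, let $\phi\in C^2(Q)$ solve (1). By the area formula, $(\nabla\phi)_\#\lambda$ has density $Np$, where $N\ge1$ counts preimages. Both $Np$ and $p$ have integral one, so $\phi$ is a potential.

By Proposition 1, every $C^2$ potential has a Legendre transform $\psi\in C^2(Q)$, defined by

$$
\phi(x)+\psi(\nabla\phi(x))=\langle x,\nabla\phi(x)\rangle. \tag{4}
$$

It satisfies $\nabla\psi=(\nabla\phi)^{-1}$ and $|\det\operatorname{Hess}\psi|=p$. The first partial derivatives of both $\phi$ and $\psi$ lie in $[0,1]$.

### 3.2. Limits of saddle potentials

For $s\in\{-1,1\}^d$, let $\mathcal F_s$ be the set of all $f\in C^2(Q)$ such that

1. $|\partial_if|\le1$ for all $i$;
2. $s_i\langle\nabla f(x),\nu_i(x)\rangle>0$ for all $x\in Q$ and $i\in I(x)$;
3. $\operatorname{Hess}f$ is indefinite everywhere;
4. $f$ has exactly one critical point, and $f$ vanishes there.

Such functions satisfy $|f|\le d$, so the uniform closure $\overline{\mathcal F}_s$ is compact. Note that $-\mathcal F_s=\mathcal F_{-s}$.

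**Lemma 3.** *Let $y_0,\dots,y_k\in\operatorname{int}Q$ be distinct, and put $v_j=y_j-y_0$. Suppose that $\mu=\sum_{j=0}^kq_j\delta_{y_j}$ belongs to the closure of $\mathcal S$ in $\mathcal P$. Then there are $s\in\{-1,1\}^d$, $f\in\overline{\mathcal F}_s$ and $b_j\in[-d,d]$ with $b_0=0$ such that $f$ is a selection of the functions*

$$
h_j(x)=\langle v_j,x\rangle-b_j,\qquad j=0,\dots,k,
$$

*and $\lambda(f=h_j)=q_j$. In particular, $h_0=0$.*

*Proof.* Let $\phi_n$ be saddle potentials of measures converging to $\mu$, with $\phi_n(0)=0$, and let $\psi_n$ be their Legendre transforms. Pass to a subsequence along which $\phi_n\to\phi$ and $\psi_n\to\psi$ uniformly, the couplings $(\mathrm{id},\nabla\phi_n)_\#\lambda$ converge weakly to some $\pi$, and all $\nabla\phi_n$ induce the same permutation of facets.

The marginals of $\pi$ are $\lambda$ and $\mu$. By (4), $\phi(x)+\psi(y)=\langle x,y\rangle$ holds $\pi$-almost everywhere. Put

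$$
f=\phi-\langle y_0,\cdot\rangle+\psi(y_0),\qquad b_j=\psi(y_j)-\psi(y_0).
$$

Then $\lambda(f=h_j)\ge\pi(Q\times\{y_j\})=q_j$, and (F2) applies.

It remains to find $s$. Suppose that the $\nabla\phi_n$ map a facet orthogonal to $e_i$ onto a facet orthogonal to $e_l$ with $l\ne i$. On an edge of the first facet parallel to $e_l$, the limit $\phi$ is then affine with slope 0 or 1. This is impossible, because on that edge $\phi$ is a selection of finitely many affine functions with slopes $(y_j)_l\in(0,1)$.

Hence the two facets orthogonal to $e_i$ are either preserved or exchanged. Set $s_i=1$ in the first case and $s_i=-1$ in the second. Since $y_0$ is an interior point, the functions $\phi_n-\langle y_0,\cdot\rangle+\psi_n(y_0)$ have property 2. The other three properties follow from Proposition 1 and (4). These functions converge to $f$. ∎

The next two lemmas describe what survives of the saddle shape in the limit.

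**Lemma 4.** *Let $f\in\overline{\mathcal F}_s$. Then $s$ has entries of both signs. If $x\in Q$ satisfies $s_i=1$ for all $i\in I(x)$, then $x$ is not a strict local minimum of $f$ on $Q$.*

*Proof.* Let $z$ be a local minimum on $Q$ of some $g\in\mathcal F_s$. By property 3, $z$ lies on the boundary. We have $\langle\nabla g(z),\nu_i(z)\rangle\le0$ for all $i\in I(z)$, so $s_i=-1$ for these $i$ by property 2. Applying this to global minima of $g$ and of $-g\in\mathcal F_{-s}$ proves the first claim.

If $x$ were a strict local minimum of $f$, then functions in $\mathcal F_s$ converging to $f$ would have local minima $z_n\to x$. Eventually $\emptyset\ne I(z_n)\subseteq I(x)$, which is a contradiction. ∎

We use the following case of the saddle point theorem [16, Theorem 4.6]. Let $V\ne\{0\}$ be a subspace of $\mathbb R^d$, and let $B_V$ be a closed ball in $V$ centered at 0. Let $\Gamma$ be the set of continuous maps $B_V\to\mathbb R^d$ that fix $\partial B_V$ pointwise. Suppose that $F\in C^1(\mathbb R^d)$ satisfies $\|\nabla F\|\ge1$ outside a compact set, and that $\max_{\partial B_V}F<\inf_{V^\perp}F$. Then

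$$
c(F)=\inf_{\eta\in\Gamma}\max_{B_V}F\circ\eta
$$

is a critical value of $F$. The number $c(F)$ is defined for continuous $F$ as well, and it is 1-Lipschitz in the uniform norm.

**Lemma 5.** *Let $f\in\overline{\mathcal F}_s$ be a selection of affine functions $h_1,\dots,h_k$ with gradients $v_j\in[-1,1]^d$. Put $J(x)=\{j\in\{1,\dots,k\}:h_j(x)=0\}$. Then there are a point $x\in Q$ with $f(x)=0$ and numbers $c_j,a_i\ge0$ with $\sum_j c_j=1$ such that*

$$
\sum_{j\in J(x)}c_jv_j+\sum_{i\in I(x)}a_is_i\nu_i(x)=0. \tag{5}
$$

*Proof.* Let $\Pi$ be the nearest point projection onto $Q$. For $g\in C(Q)$, define

$$
\tilde g(z)=g(\Pi z)+\sum_{i=1}^d s_i\operatorname{dist}(z_i,[0,1]),\qquad z\in\mathbb R^d.
$$

Let $V=\operatorname{span}\{e_i:s_i=-1\}$, which is nonzero by Lemma 4, and let $B_V$ have radius $3d+1$. If $|g|\le d$, then $\tilde g\le-d-1$ on $\partial B_V$ and $\tilde g\ge-d$ on $V^\perp$.

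Suppose that $g\in\overline{\mathcal F}_s$ is a selection of finitely many $g_j\in C^1(Q)$ with $|\partial_ig_j|\le1$. We claim that there is $x\in Q$ with $g(x)=c(\tilde g)$ and

$$
0\in K(x):=\operatorname{conv}\{\nabla g_j(x):g_j(x)=g(x)\}+\sum_{i\in I(x)}[0,2]\,s_i\nu_i(x). \tag{6}
$$

Let $F_\delta$ be a mollification of $\tilde g$ at radius $\delta$. Since $\tilde g$ is Lipschitz, $F_\delta\to\tilde g$ uniformly. Outside $[-\delta,1+\delta]^d$, some partial derivative of $F_\delta$ equals $\pm1$. For small $\delta$, the saddle point theorem therefore gives a critical point $x_\delta$ in this cube with $F_\delta(x_\delta)=c(F_\delta)$. A subsequence converges to some $x\in Q$ with $g(x)=c(\tilde g)$.

The gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree. So for almost every $z$ near $x$, there is an index $j$ with $g_j(x)=g(x)$ and

$$
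\nabla\tilde g(z)=\nabla\tilde g_j(z)=\nabla g_j(\Pi z)+\sum_{i:\,z_i\notin[0,1]}\big(1-s_i\langle\nabla g_j(\Pi z),\nu_i(x)\rangle\big)s_i\nu_i(x).
$$

Only indices $i\in I(x)$ occur in the sum. Hence the distance of these gradients from the compact convex set $K(x)$ tends to zero as $z\to x$. The vector $0=\nabla F_\delta(x_\delta)$ is an average of them, and (6) follows.

First apply the claim to $g\in\mathcal F_s$, viewed as a selection of itself. If there were an index $i\in I(x)$, the scalar product of (6) with $s_i\nu_i(x)$ would contradict property 2. So $x$ is the critical point of $g$, and $c(\tilde g)=g(x)=0$. By uniform approximation, $c(\tilde f)=0$. Applying the claim to $f$ proves the lemma. ∎

### 3.3. General position

**Assumption 1** (Generic modes). *We are given $k\ge1$, points $y_0,\dots,y_k\in\operatorname{int}Q$, and weights $w_1,\dots,w_k>0$ with sum one. The coordinates of $y_0,\dots,y_k$ together with $w_2,\dots,w_k$ are algebraically independent over $\mathbb Q$.*

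This holds for Lebesgue-almost all choices of points and weights. We cannot choose the intercepts $b_j$ in Lemma 3, but their differences inherit genericity from the weights.

**Lemma 6.** *Suppose that Assumption 1 holds, and let $v_j=y_j-y_0$. Let $f$ be a selection of $h_j=\langle v_j,\cdot\rangle-b_j$, $1\le j\le k$, with $\lambda(f=h_j)=w_j$. Define $J(x)$ as in Lemma 5.*

*(a) Any $d$ or fewer of the vectors $v_1,\dots,v_k,e_1,\dots,e_d$ are linearly independent.*

*(b) At most one point $x\in Q$ satisfies $|I(x)|+|J(x)|\ge d+1$, and at such a point equality holds.*

*Proof.* For (a), a suitable maximal minor is a nonzero rational polynomial in the coordinates of the $y_j$, so it does not vanish. For any fixed $j_0$, the same argument applies with the vectors $y_j-y_{j_0}$, $j\ne j_0$, in place of the $v_j$.

For (b), let $\mathbb K$ be the field generated over $\mathbb Q$ by the coordinates of $y_1,\dots,y_k$ and the differences $b_j-b_l$, $1\le j,l\le k$. The hyperplanes $\{h_j=h_l\}$ are defined over $\mathbb K$. They cut $Q$ into polytopes with vertices in $\mathbb K^d$, whose volumes therefore lie in $\mathbb K$. By (F1), each $w_j$ is a sum of such volumes, so $w_j\in\mathbb K$.

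Thus $\mathbb K$ has transcendence degree at least $dk+k-1$. For any $j_0\ge1$, it is generated by exactly that many numbers, namely the coordinates of $y_1,\dots,y_k$ and the differences $b_j-b_{j_0}$, $j\ne j_0$. It follows that these generators are algebraically independent. It also follows that $\mathbb K$ is algebraic over $\mathbb Q(y_1,\dots,y_k,w_2,\dots,w_k)$. Hence the coordinates of $y_0$ are algebraically independent over $\mathbb K$.

Now let $|I(x)|+|J(x)|\ge d+1$. Choose $J'\subseteq J(x)$ with $|I(x)|+|J'|=d+1$, and fix $j_0\in J'$. The values of $x_i$ for $i\in I(x)$, together with the equations

$$
\langle y_j-y_{j_0},x\rangle=b_j-b_{j_0},\qquad j\in J'\setminus\{j_0\},
$$

determine $x$ uniquely. In particular, $x\in\mathbb K^d$. An index $l\in J(x)\setminus J'$ would express $b_l-b_{j_0}$ as a rational function of the other generators. So $J'=J(x)$.

Finally, $h_{j_0}(x)=0$ gives $\langle y_0,x\rangle+b_1\in\mathbb K$. For two such points $x,x'$ we obtain $\langle y_0,x-x'\rangle\in\mathbb K$ with $x-x'\in\mathbb K^d$. This forces $x=x'$. ∎

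### 3.4. Rigidity in the weak topology

We can now prove the main result.

**Theorem 1.** *Suppose that Assumption 1 holds. Then there is $t_0>0$ such that, for $0<t<t_0$, the measure*

$$
\mu_t=t\,\delta_{y_0}+(1-t)\sum_{j=1}^kw_j\delta_{y_j}
$$

*lies outside the weak closure of $\mathcal S$. Consequently, there is an open dense set $\mathcal O\subset\mathcal P$ such that every $C^2$ potential of every $\mu\in\mathcal O\cap\mathcal D$ is convex or concave.*

*Proof.* The measures $\sum_{j\ge1}w_j\delta_{y_j}$ allowed by Assumption 1 are dense in $\mathcal P$. So the second claim follows from the first, with $\mathcal O=\mathcal P\setminus\operatorname{cl}\mathcal S$.

Suppose that $\mu_t\in\operatorname{cl}\mathcal S$ along a sequence $t\downarrow0$. Let $f^t$ and $h_j^t$ be given by Lemma 3. After passing to a subsequence, the sign vector $s$ is fixed, and $f^t\to f\in\overline{\mathcal F}_s$ and $h^t_j\to h_j$ uniformly. For $j\ge1$,

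$$
\lambda(f=h_j)\ge\limsup_{t\to0}\lambda(f^t=h_j^t)=w_j.
$$

By (F2), $f$ is a selection of $h_1,\dots,h_k$ with $\lambda(f=h_j)=w_j$. Thus Lemmas 5 and 6 apply.

*Step 1: the exceptional point.* Let $x^*$ be the point from Lemma 5, and write $I=I(x^*)$, $J=J(x^*)$ and $\nu_i=\nu_i(x^*)$. By Lemma 6(a), the relation (5) has at least $d+1$ nonzero coefficients. By Lemma 6(b), $|I|+|J|=d+1$. So all $c_j$ and $a_i$ are positive, and (5) is, up to a factor, the only linear relation among the vectors $v_j$, $j\in J$, and $\nu_i$, $i\in I$.

*Step 2: locating the cell of $y_0$.* For $\tau\in\{-1,1\}^k$, consider the open convex set

$$
C^t(\tau)=\{x\in\operatorname{int}Q:\ \tau_jh_j^t(x)<0\text{ for }j=1,\dots,k\}.
$$

Define $C(\tau)$ in the same way using the $h_j$. By (F1), $f^t$ vanishes everywhere or nowhere on $C^t(\tau)$. Call $\tau$ *flat* if $C^t(\tau)$ is nonempty and $f^t$ vanishes on it. Since $\lambda(f^t=0)=t>0$, flat vectors exist. Passing to a further subsequence, we may assume that the set of flat vectors does not depend on $t$.

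Let $\tau$ be flat. Then $\lambda(C^t(\tau))\le t\to0$, so $C(\tau)$ is empty. Let $x$ be any subsequential limit of points $x^t\in C^t(\tau)$, so that $\tau_jh_j(x)\le0$ for all $j$. No vector $u$ has negative scalar product with all of the vectors

$$
\tau_jv_j\quad(j\in J(x)),\qquad \nu_i(x)\quad(i\in I(x)),
$$

since otherwise $x+\delta u\in C(\tau)$ for small $\delta>0$. By separation, a convex combination of these vectors vanishes. Lemma 6 now gives $x=x^*$, and the combination is a nonzero multiple of (5). Comparing signs, we obtain:

$(*)$ *For each flat $\tau$, the sets $C^t(\tau)$ shrink to $x^*$, and the $d+1$ signs $\tau_j$ $(j\in J)$ and $s_i$ $(i\in I)$ are all equal.*

*Step 3: the shape near $x^*$.* Fix a flat $\tau$. We may assume that the common sign in $(*)$ is $+1$. Otherwise we negate $f^t$, $h^t_j$, $v_j$, $s$ and all sign vectors $\tau$, which preserves (5).

Choose an open ball $B$ around $x^*$ that meets only those facet hyperplanes that contain $x^*$. Since $f(x^*)=0$, we can take it so small that $h_j$ and $h_j-f$ are bounded away from zero on $B\cap Q$ for all $j\ge1$ with $j\notin J$. Put $W=B\cap\operatorname{int}Q$ and $J_0=J\cup\{0\}$. For small $t$, the function $f^t$ is a selection of the $h_j^t$, $j\in J_0$, on $W$. The sets

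$$
R_j^t=\{x\in W:\ h_j^t(x)>h_l^t(x)\text{ for all }l\in J_0\setminus\{j\}\},\qquad j\in J_0,
$$

are convex, and their union is dense in $W$. For small $t$ we have $R_0^t=C^t(\tau)$, so $f^t=h_0^t$ on $R_0^t$. We show that also $f^t=h_j^t$ on $R_j^t$ for each $j\in J$.

By Lemma 6(a), there is a vector $u$ with $\langle v_l,u\rangle=\langle\nu_i,u\rangle=-1$ for all $l\in J\setminus\{j\}$ and $i\in I$. By (5), $\langle v_j,u\rangle>0$. Start at a point of $C^t(\tau)$ and move in direction $u$. After a time that tends to zero with $t$, we reach a point $z\in W$ with

$$
f^t(z)=h_j^t(z)=0,\qquad h_l^t(z)<0\quad(l\in J\setminus\{j\}).
$$

Just beyond $z$, the ray lies in $R_j^t\cap C^t(\tau')$, where $\tau'$ is $\tau$ with the $j$-th sign reversed. By $(*)$, the vector $\tau'$ is not flat, so $f^t\ne0$ there. Continuity excludes $f^t=h_l^t$ for $l\in J\setminus\{j\}$. Thus $f^t=h_j^t$ at some point of $R_j^t$, and by (F1) on all of $R^t_j$.

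We have shown that $f^t=\max_{j\in J_0}h_j^t$ on $W$. Letting $t\to0$ gives

$$
f(x)=\max\Big\{0,\ \max_{j\in J}\langle v_j,x-x^*\rangle\Big\},\qquad x\in B\cap Q.
$$

If $f(x)=0$ at such a point, then $x-x^*$ has nonpositive scalar product with all $v_j$, $j\in J$, and all $\nu_i$, $i\in I$. The coefficients in (5) are positive, so all these products vanish, and $x=x^*$ by Lemma 6(a).

Hence $x^*$ is a strict local minimum of $f$ on $Q$, while $s_i=1$ for all $i\in I$. This contradicts Lemma 4. ∎

**Remark 7.** Fix $t<t_0$ and take a Gaussian mixture with means $y_0,\dots,y_k$ and the weights of $\mu_t$, conditioned on $Q$. If the covariances are small enough, this target belongs to $\mathcal O$. Up to constants, it has exactly two $C^2$ potentials. The obstruction therefore occurs for real analytic densities, and it persists under all perturbations within $\mathcal D$ that are small in Wasserstein distance.

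### 3.5. Rigidity in the Hölder topology

The targets exhibited by Theorem 1 are strongly concentrated. For potentials with the regularity of ReCU networks, a small smooth perturbation of the density is already enough.

**Theorem 2.** *Let $0<\alpha<1/2$. For every $H$, the set $\mathcal S_H\cap\mathcal D_\alpha$ is closed and nowhere dense in $\mathcal D_\alpha$. Hence, for all $\mu$ in a dense $G_\delta$ subset of $\mathcal D_\alpha$, every $C^{2,1}$ potential of $\mu$ is convex or concave.*

*Proof.* We identify measures with densities. Suppose that $p_n\in\mathcal S_H$ converge to $p\in\mathcal D_\alpha$. By the Arzelà–Ascoli theorem, a subsequence of their saddle potentials converges in $C^2$ to a potential of $p$ with $C^{2,1}$ norm at most $H$. Its Hessian is invertible by Proposition 1, and is therefore indefinite. So the set is closed.

Fix $p_0\in\mathcal D_\alpha$, a number $\beta\in(\alpha,1/2)$ and an integer $N>5d/(1-2\beta)$. Below, $r>0$ is small, and constants depend only on these data and on $d$, $\alpha$ and $H$. Let $z$ be the center of $Q$, and put $\theta(y)=\|y-z\|^2/(2r^2)$. Define

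$$
p_a=p_0+\sum_{j=1}^Na_j\Big(\cos(j\theta)-\int_Q\cos(j\theta)\,d\lambda\Big),\qquad a\in E=[-r^{2+2\beta},r^{2+2\beta}]^N.
$$

Then $\|p_a-p_0\|_{C^{1,\alpha}}\le Cr^{2\beta-2\alpha}$. It suffices to find, for each small $r$, some $a\in E$ with $p_a\notin\mathcal S_H$.

Fix a smooth function $\chi$ with integral one and compact support in the open unit ball, and set

$$
\Lambda_j(g,y)=\int g(y+rx)\,\chi(x)\cos\big(j\theta(y+rx)\big)\,dx.
$$

Suppose that $p_a\in\mathcal S_H$, and let $\psi$ be the Legendre transform of a corresponding saddle potential. By (1), both $\operatorname{Hess}\psi$ and its inverse $A$ are bounded in $C^{0,1}(Q)$ by a constant $C$. In particular, $A(z)$ has an eigenvalue at least $1/C$ and one at most $-1/C$. For a small constant $\rho>0$, the function $y\mapsto\langle A(y)(y-z),y-z\rangle$ therefore takes both signs on the sphere $\Sigma=\{\|y-z\|=\rho\}\subset\operatorname{int}Q$. As $\Sigma$ is connected, this function vanishes at some $y\in\Sigma$.

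At this point we have $\chi(x)e^{\mathrm ij\theta(y+rx)}=\chi_j(x)e^{\mathrm i\langle\omega,x\rangle}$, where $\chi_j$ is $\chi(x)e^{\mathrm ij\|x\|^2/2}$ times a constant of modulus one, and

$$
\omega=j(y-z)/r,\qquad \|\omega\|=j\rho/r,\qquad\langle A(y)\omega,\omega\rangle=0.
$$

For $g$ compactly supported in the unit ball and $l\in\{1,3\}$, integration by parts gives

$$
\Big|\int g(x)e^{\mathrm i\langle\omega,x\rangle}dx\Big|\le Cr^l\,\|g\|_{C^{l-1,1}}. \tag{7}
$$

Write $\psi(y+rx)$ as its Taylor polynomial of degree two plus $r^3\Psi(x)$. Then $\|\Psi\|_{C^{2,1}}\le C$ on the unit ball, and

$$
\frac{p_a(y+rx)}{p_a(y)}=\det\big(\mathrm{Id}+rA(y)\operatorname{Hess}\Psi(x)\big)=1+r\operatorname{tr}\big(A(y)\operatorname{Hess}\Psi(x)\big)+r^2R(x)
$$

with $\|R\|_{C^{0,1}}\le C$. By (7), the first and third terms contribute $O(r^3)$ to $\Lambda_j(p_a,y)$. For the second term, we integrate by parts twice and use $\langle A(y)\omega,\omega\rangle=0$:

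$$
\int\operatorname{tr}\big(A(y)\operatorname{Hess}\Psi\big)\chi_j\,e^{\mathrm i\langle\omega,x\rangle}dx=\int\Psi\Big(\operatorname{tr}\big(A(y)\operatorname{Hess}\chi_j\big)+2\mathrm i\,(A(y)\omega)\cdot\nabla\chi_j\Big)e^{\mathrm i\langle\omega,x\rangle}dx.
$$

This is $O(r^2)$ by (7) with $l=3$. Altogether, $|\Lambda_j(p_a,y)|\le Cr^3$ for $j=1,\dots,N$.

The bound (7) holds for all frequencies $j\le2N$. It shows that $\Lambda_j(1,y)=O(r^3)$ and $\Lambda_j(\cos(l\theta),y)=\frac12\delta_{jl}+O(r^3)$ for $j,l\le N$. Hence

$$
|a_j+2\Lambda_j(p_0,y)|\le Cr^3,\qquad j=1,\dots,N. \tag{8}
$$

The functions $\Lambda_j(p_0,\cdot)$ are $Cr^{-2}$-Lipschitz on $\Sigma$, and $\Sigma$ has an $r^5$-net with at most $Cr^{-5d}$ points. So the vectors $a$ that satisfy (8) for some $y\in\Sigma$ are contained in a set of volume at most $Cr^{3N-5d}$. By the choice of $N$, this is less than the volume $2^Nr^{(2+2\beta)N}$ of $E$ when $r$ is small.

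The last assertion follows from Baire's theorem, with $H$ running through the integers. ∎

## 4. Enforcing convexity with a single test

### 4.1. Hypothesis spaces

The accuracy parameter $\epsilon$ runs through $\{1,\frac12,\frac13,\dots\}$.

**Assumption 2.** *The target $\mu^*$ lies in $\mathcal D$. There are $H<\infty$ and $\kappa\ge0$ such that the following hold.*

*(i) Each $\mathcal H^{\rm pot}(\epsilon)$ is a set of functions with $\|\phi\|_{C^{2,1}(Q)}\le H$. It contains a $\kappa$-strongly convex function $\phi_\epsilon$ with $d_{JS}(\mu^*,(\nabla\phi_\epsilon)_\#\lambda)\le\epsilon$.*

*(ii) Each $\mathcal H^{\rm dis}(\epsilon)$ is a relatively compact subset of $C(Q)$ whose elements take values in a common compact subinterval of $(0,1)$. They are extended by zero outside $Q$.*

*(iii) Every continuous $D:Q\to(0,1)$ is the uniform limit of functions $D_\epsilon\in\mathcal H^{\rm dis}(\epsilon)$ as $\epsilon\to0$.*

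Compared with [3, Section 4.2], we add (iii) and require that $H$ does not depend on $\epsilon$. Both can be arranged for $\mu^*\in\mathcal D_\alpha$. The ReCU networks of [3, Section 3.3] converge to $\phi^*$ in $C^{2,1}$, so their norms stay bounded. Property (iii) holds for ReLU networks whose size and weight bounds grow and whose clipping level tends to zero.

### 4.2. Consistency and strong convexity

**Theorem 3.** *Suppose that Assumption 2 holds and that $\mu^*\notin\mathcal S_H$, as is the case for the generic targets of Theorems 1 and 2. Fix any $\gamma>0$. Let $\hat\phi_{n,\epsilon}\in\mathcal H^{\rm pot}(\epsilon)$ minimize*

$$
\mathcal L_{n,\epsilon}(\phi)=\sup_{D\in\mathcal H^{\rm dis}(\epsilon)}\hat L_n(\nabla\phi,D)+\gamma\hat P_1^{(\kappa)}(\phi)
$$

*up to a training error of at most $\epsilon$. Then, almost surely,*

$$
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \|\nabla\hat\phi_{n,\epsilon}-\nabla\phi^*\|_{C^1(Q)}=0.
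$$

*In particular, for every sufficiently small $\epsilon$, the function $\hat\phi_{n,\epsilon}$ is strongly convex for all large $n$.*

*Proof.* A subsequence of the $\phi_\epsilon$ converges in $C^2$ to a convex potential of $\mu^*$. Thus $\phi^*\in C^{2,1}(Q)$, and $\phi^*$ is strongly convex by Proposition 1.

Almost surely, $U_1\ne U_1'$, and the empirical measures of the $Y_i$ and the $Z_i$ converge weakly to $\mu^*$ and $\lambda$. Almost surely, we also have $\hat L_n(\nabla\phi_\epsilon,D)\to L(\nabla\phi_\epsilon,D)$ uniformly in $D\in\mathcal H^{\rm dis}(\epsilon)$ for each $\epsilon$, by the law of large numbers on finite nets. Fix such an outcome. Since $\hat P_1^{(\kappa)}(\phi_\epsilon)=0$, comparison with $\phi_\epsilon$ gives

$$
\limsup_{n\to\infty}\mathcal L_{n,\epsilon}(\hat\phi_{n,\epsilon})\le2\epsilon-\log2.
$$

Suppose that the claim fails. By compactness, there are $\epsilon_l\to0$ and $n_l\to\infty$ such that the functions $\hat\phi_{n_l,\epsilon_l}$ have loss at most $3\epsilon_l-\log2$ and converge in $C^2$ to some $\phi$ with $\|\phi\|_{C^{2,1}}\le H$ and $\nabla\phi\ne\nabla\phi^*$. The empirical measures of the generated samples converge weakly to $\mu=(\nabla\phi)_\#\lambda$.

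Let $D:Q\to(0,1)$ be continuous and extended by zero. Then $\log(1-D)$ is bounded and lower semicontinuous on $\mathbb R^d$. By (iii) and the portmanteau theorem,

$$
L(\nabla\phi,D)+\gamma\hat P_1^{(\kappa)}(\phi)\le-\log2.
$$

For $D=\frac12$ on $Q$, the first term equals $-\frac12(1+\mu(Q))\log2$. Hence $\mu(Q)=1$ and $\hat P_1^{(\kappa)}(\phi)=0$. For $D=\frac12(1+tg)$ with $g\in C(Q)$ and $|t|$ small, we obtain

$$
\int\log(1+tg)\,d\mu^*+\int\log(1-tg)\,d\mu\le0.
$$

Differentiating at $t=0$ shows that $\mu=\mu^*$.

So $\phi$ is a potential of $\mu^*$, and by assumption it is not a saddle potential. If it were concave, it would be strongly concave by Proposition 1, and its penalty would be positive. Thus $\phi$ is convex and $\nabla\phi=\nabla\phi^*$, which is a contradiction. ∎

**Remark 8.** For $\gamma=0$, the same proof shows that the learned potential approaches $\phi^*$ or its mirror image, up to constants. Theorem 3 is qualitative: how small $\epsilon$ must be depends on the target, the hypothesis spaces, $\gamma$ and the test pair. In contrast, the guarantee in [3, Section 4.3] holds for each fixed $\epsilon$, at the price of large $\gamma$ and $m$.

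## 5. Counterexamples

### 5.1. An exceptional target

The assumption $\mu^*\notin\mathcal S_H$ makes a large difference to the number of tests required.

**Proposition 9.** *Let $\mu^*=\lambda$, $0\le\kappa\le1/2$ and $\phi(x)=\frac12\|x\|^2+x_1-x_1^2$. With probability at least*

$$
1-m\Big(\frac{6\pi e}{d-1}\Big)^{(d-1)/2},
$$

*we have $d_{JS}(\mu^*,(\nabla\phi)_\#\lambda)+\gamma\hat P_m^{(\kappa)}(\phi)=0$ for every $\gamma$, although $\|\nabla\phi-\nabla\phi^*\|_{L^2(\lambda)}=1/\sqrt3$.*

*Proof.* The map $\nabla\phi(x)=(1-x_1,x_2,\dots,x_d)$ preserves $\lambda$, and $\nabla\phi^*$ is the identity. Write $U_j-U_j'=(u_1,u')$ with $u'\in\mathbb R^{d-1}$. The $j$-th penalty term is the positive part of

$$
\tfrac18\big((1+\kappa)u_1^2-(1-\kappa)\|u'\|^2\big),
$$

so it vanishes unless $\|u'\|^2<3$. The density of $u'$ is at most one, and a ball of radius $\sqrt3$ in $\mathbb R^{d-1}$ has volume at most $(6\pi e/(d-1))^{(d-1)/2}$. A union bound finishes the proof. ∎

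Quadratic polynomials are represented exactly by ReCU networks [3, Section 3.3]. For images with $32\times32$ pixels, the probability that the penalty detects this potential is below $m\cdot10^{-665}$.

### 5.2. Potentials with the regularity of ReQU networks

A discontinuous Hessian can change its signature without becoming singular. This allows the generator to fold the cube.

**Proposition 10.** *For a weakly dense set of targets $\mu\in\mathcal D$, there are potentials $\phi_\delta$, $0<\delta<\delta_0$, with the following properties. They are neither convex nor concave, they are bounded in $C^{1,1}(Q)$, and $\phi_\delta=\phi^*$ outside an $O(\delta)$-neighborhood of the facet $\{x_1=0\}$. In particular, Theorem 1 is false with $C^{1,1}$ in place of $C^2$.*

*Proof.* Let $\phi^*\in C^2(Q)$ be a convex potential of some $\mu\in\mathcal D$. By Proposition 1, $\partial_i\phi^*$ is strictly increasing in $x_i$, equals 0 on one facet and equals 1 on another. It therefore increases from 0 at $x_i=0$ to 1 at $x_i=1$. Assume for now that

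$$
\max_{\{x_1=0\}}\partial_1^2\phi^*<2\min_{\{x_1=0\}}\partial_1^2\phi^*. \tag{9}
$$

Write $x=(x_1,x')$, and let $\xi(\cdot,x')$ be the inverse of $\partial_1\phi^*(\cdot,x')$. By (9), there are $q>0$ and $\delta_0\in(0,1)$ with $q<\partial_u\xi(u,x')<2q$ for all $u\in[0,\delta_0]$ and all $x'$. Define continuous piecewise linear functions $u,b$ on $[0,1+2\delta]$ by $u(0)=b(0)=0$ and

$$
(u',b')=(1,-q),\quad(-1,2q),\quad(1,-q),\quad(1,0)
$$

on $(0,\delta)$, $(\delta,2\delta)$, $(2\delta,3\delta)$ and $(3\delta,1+2\delta)$, respectively.

The function $t\mapsto\xi(u(t),x')+b(t)$ increases from 0 to 1, with slope bounded above and away from zero uniformly in $x'$ and $\delta$. Setting it equal to $x_1$ defines a function $t(x)$ that is Lipschitz uniformly in $\delta$. Put

$$
\Theta(x)=\big(\xi(u(t(x)),x'),\,x'\big)=x-b(t(x))e_1.
$$

For every continuous $g$ on $[0,1]$ we have

$$
\int_0^{3\delta} g(u(t))\,b'(t)\,dt=(-q+2q-q)\int_0^\delta g=0. \tag{10}
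$$

For fixed $x'$, it follows that

$$
\int_0^1g(\Theta_1(x))\,dx_1=\int_0^{1+2\delta}g(\xi(u,x'))\big(\partial_u\xi\;u'+b'\big)\,dt=\int_0^1g.
$$

Thus $\Theta$ preserves $\lambda$. Now define

$$
\phi_\delta(x)=\phi^*(\Theta(x))+\int_0^{t(x)}u(\sigma)\,b'(\sigma)\,d\sigma.
$$

Since $\partial_1\phi^*(\Theta(x))=u(t(x))$, the terms containing $\nabla t$ cancel when we differentiate. Hence $\nabla\phi_\delta=\nabla\phi^*\circ\Theta$, first almost everywhere and then everywhere by continuity. So the $\phi_\delta$ are potentials of $\mu$ and are bounded in $C^{1,1}$. They are neither convex nor concave, because $\partial_1\phi_\delta=u\circ t$ is not monotone in $x_1$. By (10), $\phi_\delta=\phi^*$ wherever $t(x)\ge3\delta$, that is, wherever $x_1\ge\xi(\delta,x')$.

It remains to show that (9) holds for a dense set of targets. Start with any measure in the weakly dense set $\mathcal D_\alpha$. Add to its convex potential a function $g(x_1)$ with

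$$
g'(x_1)=\eta(1-x_1)\big(1-e^{-x_1/\eta^2}\big).
$$

Then $g'(0)=g'(1)=0$, $|g'|\le\eta$, $g''\ge-\eta$ and $g''(0)=1/\eta$. For small $\eta>0$, the sum $\bar\phi$ is strongly convex and satisfies (9).

Each $\partial_i\bar\phi$ still increases from 0 to 1 in $x_i$, so $\nabla\bar\phi(Q)\subseteq Q$. For $y\in\operatorname{int}Q$, the minimum of $\bar\phi-\langle y,\cdot\rangle$ is attained in the interior, so $\nabla\bar\phi(Q)=Q$. Therefore $(\nabla\bar\phi)_\#\lambda\in\mathcal D$. This measure is within Wasserstein distance $\eta$ of the one we started with. ∎

Any finite set of interior test points misses the fold once $\delta$ is small. For these targets, no finite number of random midpoint tests separates $\phi^*$ from all non-convex $C^{1,1}$ potentials, whatever the penalty weight.

## 6. Conclusion

For a generic target on the cube, a smooth gradient generator that fits the data exactly is the Brenier map, up to reflecting its input. One midpoint test then suffices for the consistency of the Brenier GAN. Exceptional targets can require superexponentially many tests, and the rigidity is lost at the regularity of ReQU networks.

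We do not know whether Theorem 2 holds for $\alpha\ge1/2$ or in the $C^\infty$ topology. Our proof of Theorem 1 uses the faces of the cube and the uniform source, so other sources, including the Gaussian, remain open. It would also be useful to bound from below, in terms of the target and $H$, the Jensen–Shannon error of generators with indefinite Jacobian.
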